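# Normal cones to sublevel sets: quasiconvexity of lower semicontinuous functions and a sharp Hölder threshold for normal equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_f$ be the normal operator to the sublevel sets of $f$, built from an abstract subdifferential $\partial$ on a Banach space with a $\partial$-smooth renorm. A lower semicontinuous function $f$ is shown to be quasiconvex if and only if $N_f$ is quasimonotone. This removes the side conditions from a theorem of Aussel and Daniilidis, and it covers the Clarke normal cone in every Banach space. Functions sharing a normal operator are then described explicitly. Suppose that $f$ is real-valued, quasiconvex and locally Hölder of exponent greater than $1/2$. Then every lower semicontinuous $g$ with $N_g=N_f$ is a strictly increasing transform of $f$, with one transform for each side when a sublevel set of $f$ is a slab. The same holds when both functions are locally $1/2$-Hölder. In dimension at least two, this fails whenever both exponents are at most $1/2$ and one of them is smaller.

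**2020 Mathematics Subject Classification.** Primary 26B25; Secondary 49J52, 47H04.

**Keywords and phrases.** Normal cone, quasiconvexity, quasimonotonicity, normal equivalence, Hölder continuity.

## 1 Introduction

The normal operator $N_f$ assigns to a point $x$ the normal cone at $x$ to the set $\{f\le f(x)\}$. It was studied for quasiconvex functions by Borde and Crouzeix [6]. Aussel and Daniilidis extended it to lower semicontinuous (lsc) functions, first through the Clarke normal cone [4] and then through an abstract subdifferential $\partial$ [5]. The principal results of [5] concern two questions: whether $N_f$ detects quasiconvexity, and how far it determines $f$.

On a space with a $\partial$-smooth renorm, [5, Theorem 1] derives the quasiconvexity of a lsc function $f$ from the quasimonotonicity of $N_f$ in three situations:

- $\partial$ contains the lower Hadamard subdifferential and the space has a Gâteaux-smooth renorm;
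- $\partial$ is contained in the upper Dini subdifferential and $f$ is radially continuous;
- $\partial$ is contained in the Clarke–Rockafellar subdifferential and $f$ is continuous.

The argument for the first situation adapts to Fréchet normals in Asplund spaces, by means of [9, Theorem 2.2]. None of these results applies, for instance, to the Clarke normal operator of a general lsc function on $\ell^\infty$. In Section 3 we prove that all three side conditions can be deleted (Theorem 1).

For the second question, [5, Theorem 4] considers the class $\mathcal C$ of continuous quasiconvex functions whose local minima are global and whose minimizers lie in a closed hyperplane. For $f,g\in\mathcal C$, it states that $N_g=N_f$ exactly when $g$ is pseudoconvex with respect to $N_f\setminus\{0\}$. This criterion does not tell whether $g$ is a function of $f$, and in general it is not. In consumer theory, Mas-Colell [13] exhibited distinct continuous convex preferences with the same demand, and proved recoverability for his class of Lipschitzian preferences. De Pascale and Pegon [11] have recently integrated all cyclically quasimonotone operators on separable Banach spaces, and they too stress that the potential is not unique.

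In Section 4 we list all lsc functions $g$ with $N_g=N_f$, when $f$ is real-valued and quasiconvex with modulus of continuity $o(\sqrt r)$ on compact sets (Theorem 2). No condition on minima is needed. Thanks to Theorem 1, $g$ is assumed neither continuous nor quasiconvex. The same description holds when both moduli are $O(\sqrt r)$. These regularity assumptions are absent from [5, Theorem 4], but Section 5 shows that for the explicit description they are optimal in the Hölder scale. To our knowledge, this threshold has not been identified before.

In what follows, $X$ is a real Banach space, $X^*$ is its dual, and $B_\rho(x)$ is the closed ball of center $x$ and radius $\rho$. We write $\operatorname{int}C$, $\operatorname{bd}C$ and $\psi_C$ for the interior, the boundary and the indicator function of a set $C$. For $f:X\to\mathbb R\cup\{+\infty\}$, the sublevel sets are $[f\le\lambda]=\{y:f(y)\le\lambda\}$ with $\lambda\in\mathbb R$, and $S_f(x)=[f\le f(x)]$. The directional derivative of a continuous convex function $q$ is denoted by $q'(x;\cdot)$. It is continuous and sublinear.

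## 2 Subdifferentials and the normal operator

We work in the framework of [3, 5].

**Definition 1.** A *subdifferential* $\partial$ attaches a set $\partial f(x)\subset X^*$ to each lsc function $f:X\to\mathbb R\cup\{+\infty\}$ and each $x\in X$, subject to three rules.

(P1) For convex $f$, it is the subdifferential of convex analysis.

(P2) If $x\in\operatorname{dom}f$ is a local minimizer of $f$, then $0\in\partial f(x)$.

(P3) If $q$ is real-valued, convex, continuous and $\partial$-differentiable at $x$, then $\partial(f+q)(x)\subset\partial f(x)+\partial q(x)$.

Here $q$ is *$\partial$-differentiable* at $x$ if neither $\partial q(x)$ nor $\partial(-q)(x)$ is empty.

**Definition 2.** A norm is *$\partial$-smooth* if every function
$$\Delta=\sum_n\mu_n\|\cdot-v_n\|^2,\qquad \mu_n\ge0,\quad \sum_n\mu_n<\infty,\quad (v_n)\text{ convergent},\tag{1}$$
is everywhere $\partial$-differentiable. A *$\partial$-smooth renorm* is an equivalent norm with this property.

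Since $\pm\Delta$ are locally Lipschitz, every norm is smooth for the Clarke–Rockafellar subdifferential. In contrast with [5], we assume no inclusion between $\partial$ and a classical subdifferential.

**Definition 3.** For a closed set $C$ and $x\in C$, put $N_C(x)=\partial\psi_C(x)$. The *normal operator* of a lsc function $f$ is given by $N_f(x)=N_{S_f(x)}(x)$ on $\operatorname{dom}f$, and by $N_f(x)=\emptyset$ elsewhere.

When $C$ is convex, (P1) gives
$$N_C(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \text{ for all }y\in C\}.\tag{2}$$
Hence $N_f$ does not depend on $\partial$ when $f$ is *quasiconvex*, that is, when its sublevel sets are convex.

An operator $T:X\to2^{X^*}$ is *cyclically quasimonotone* if there are no points $x_1,\dots,x_n,x_{n+1}=x_1$ and $x_i^*\in T(x_i)$ with $\langle x_i^*,x_{i+1}-x_i\rangle>0$ for all $i\le n$. It is *quasimonotone* if this holds for $n=2$.

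Two known results will be used. The first is the Borwein–Preiss principle [7], in a form that follows from [8, Theorem 2.5.2].

**Proposition 1.** *Let $F:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and bounded below, and let $\gamma>0$. There exist a point $x$ with $F(x)\le\inf F+\gamma$, a sequence $v_n\to x$ in $B_1(x)$, and numbers $\mu_n\ge0$ with $\sum\mu_n\le\gamma$, such that $x$ minimizes $F+\sum\mu_n\|\cdot-v_n\|^2$.*

**Proposition 2** ([10]). *A real function on an open rectangle of $\mathbb R^2$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

## 3 Normal characterization of lsc quasiconvex functions

Suppose that $C=[f\le\lambda]$ is not convex. A normal to $C$ at $x$ need not be normal to the smaller set $S_f(x)$, and the side conditions of [5] serve to avoid this difficulty. We use instead the property that $x$ minimizes a function of the form (1) over $C$. This property passes to every subset of $C$ containing $x$.

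The next lemma is a version, in these terms, of the three-point lemma of Aussel, Corvellec and Lassonde [2]. Its conclusion controls every subgradient of $\Delta$ at $x$, even if the norm has corners. To obtain it, we average translates of the squared norm along the segment.

**Lemma 1.** *Let $C\subset X$ be closed, $a\in C$, $b\in X$, $z\in\,]a,b[\,\setminus C$ and $\varepsilon>0$. There exist $x\in C$ and a function $\Delta$ of the form (1) such that*
$$d(x,[a,z])<\varepsilon,\qquad \Delta(x)=\min_C\Delta,\qquad \Delta'(x;b-x)<0.$$

*Proof.* We may assume $\varepsilon\le d(z,C)$. Put $v=b-a$, $a_t=a+tv$ and $c=\varepsilon^2/24$. Let $\tau$ be the least $t\ge0$ with $d(a_t,C)=\varepsilon/2$. Then $a_\tau\in\,]a,z[$, so $0<\tau<1$. Choose positive integers $M,n$ with
$$\frac{\tau\|v\|}{M}\le\frac\varepsilon8,\qquad \frac{8\varepsilon\|v\|}{2n+1}\le c,$$
and set
$$s=\frac{\tau}{Mn},\qquad k(y)=\frac1{2n+1}\sum_{j=-n}^{n}\|y-jsv\|^2 .$$
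The function $k$ is convex and even, so it is minimal at $0$. Since $ns\|v\|\le\varepsilon/8$,
$$\big|\sqrt{k(y)}-\|y\|\big|\le\varepsilon/8\qquad(y\in X).\tag{3}$$

Let $\|y\|\le\varepsilon$ and write $r_j=\|y-jsv\|^2$. For $|j|\le n+1$ we have $\|y-jsv\|\le2\varepsilon$, so consecutive $r_j$ in this range differ by at most $4\varepsilon s\|v\|$. By telescoping,
$$k(y+sv)+k(y-sv)-2k(y)=\frac{(r_{n+1}-r_n)+(r_{-n-1}-r_{-n})}{2n+1}\le cs.\tag{4}$$

Let $m(t)=\inf_{y\in C}k(y-a_t)$. By (3),
$$m(0)\le(\varepsilon/8)^2,\qquad m(\tau)\ge(3\varepsilon/8)^2,\qquad m\le(5\varepsilon/8)^2\ \text{ on }[0,\tau].$$
Thus $m(\tau)-m(0)\ge3c$. As $\tau<1$, some $t\in\{0,s,\dots,\tau-s\}$ satisfies
$$m(t+s)\ge m(t)+3cs.$$

Put $q=k(\cdot-a_t)$, and choose $\gamma\in\,]0,cs]$ with $2\gamma(\|v\|+\varepsilon)<(1-\tau)c$. Apply Proposition 1 to $q+\psi_C$. We obtain a point $x\in C$ with $q(x)\le m(t)+cs$ that minimizes over $C$ the function
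$$\Delta=q+\sum_i\mu_i\|\cdot-v_i\|^2 .$$
This function has the form (1), and $\Delta'(x;u)\le q'(x;u)+2\gamma\|u\|$ for all $u$.

We have $q(x)\le(5\varepsilon/8)^2+c<(3\varepsilon/4)^2$. So (3) gives $\|x-a_t\|<\varepsilon$, whence $d(x,[a,z])<\varepsilon$. Moreover,
$$q(x-sv)=k(x-a_{t+s})\ge m(t+s)\ge q(x)+2cs.$$
By (4) with $y=x-a_t$, it follows that $q(x+sv)\le q(x)-cs$. Hence $q'(x;v)\le-c$. Also $q'(x;a_t-x)\le0$, because $a_t$ minimizes $q$. Since $b-x=(a_t-x)+(1-t)v$, sublinearity yields
$$\Delta'(x;b-x)\le-(1-\tau)c+2\gamma(\|v\|+\varepsilon)<0.\qquad\square$$

**Lemma 2.** *Suppose that the norm is $\partial$-smooth. If $x$ minimizes a function $\Delta$ of the form (1) over a closed set $D$, then some $x^*\in N_D(x)$ satisfies $\langle x^*,u\rangle\ge-\Delta'(x;u)$ for all $u\in X$.*

*Proof.* By (P2) and (P3), $0\in\partial(\psi_D+\Delta)(x)\subset N_D(x)+\partial\Delta(x)$. Take $x^*\in N_D(x)$ with $-x^*\in\partial\Delta(x)$, and use (P1). $\square$

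**Theorem 1.** *Let $X$ be a Banach space with a $\partial$-smooth renorm, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc. The following are equivalent.*

i) *$f$ is quasiconvex.*

ii) *If $x^*\in N_f(x)$ and $\langle x^*,y-x\rangle>0$, then $f(y)>f(x)$.*

iii) *$N_f$ is cyclically quasimonotone.*

iv) *$N_f$ is quasimonotone.*

*In particular, for the Clarke normal cone these statements are equivalent in every Banach space.*

*Proof.* The implication i) $\Rightarrow$ ii) follows from (2). Under ii), a cycle violating iii) would give $f(x_1)<\dots<f(x_n)<f(x_1)$. The implication iii) $\Rightarrow$ iv) is trivial.

iv) $\Rightarrow$ i). Equip $X$ with a $\partial$-smooth renorm, and suppose that some $C=[f\le\lambda]$ is not convex. Choose $a,b\in C$ such that $]a,b[$ is not contained in $C$. Lemma 1 gives a function $\Delta_1$ of the form (1) and a minimizer $x$ of $\Delta_1$ over $C$, with $\Delta_1'(x;b-x)<0$. The open set
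$$W=\{y\in X:\Delta_1'(x;y-x)<0\}$$
therefore contains $]x,b]$.

Pick $z\in\,]x,b[$ with $\Delta_1(z)<\Delta_1(x)$. Then $z\notin C$. By compactness, $W$ contains the $\varepsilon$-neighborhood of $[b,z]$ for some $\varepsilon>0$. Apply Lemma 1 again, with $(b,x)$ in place of $(a,b)$. We obtain a function $\Delta_2$ of the form (1) and a minimizer $y$ of $\Delta_2$ over $C$, with $y\in W$ and $\Delta_2'(y;x-y)<0$.

Now $x\in S_f(x)\subset C$, so $x$ minimizes $\Delta_1$ over $S_f(x)$. Likewise $y$ minimizes $\Delta_2$ over $S_f(y)$. Lemma 2 provides $x^*\in N_f(x)$ and $y^*\in N_f(y)$ with
$$\langle x^*,y-x\rangle>0,\qquad\langle y^*,x-y\rangle>0.$$
This contradicts iv). $\square$

**Remark 1.** The remaining assumption on $X$ cannot simply be omitted. Take $X=\ell^1(\Gamma)$ with $\Gamma$ uncountable, $f=-\|\cdot\|$, and the lower Hadamard subdifferential, whose normal cone is the polar of the contingent cone. Each $x\ne0$ has two distinct norming functionals $j_1,j_2$. The set $S_f(x)$ contains both half-spaces $\{j_i\ge\|x\|\}$. A normal at $x$ is thus a multiple of both $j_1$ and $j_2$, and so it is zero. Also $S_f(0)=X$. Hence $N_f\equiv\{0\}$ is quasimonotone, although $f$ is not quasiconvex.

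## 4 Explicit description of normally equivalent functions

A *slab* is a set $\ell^{-1}([c_1,c_2])$, where $\ell\in X^*\setminus\{0\}$ and $c_1\le c_2$ are real numbers. Slabs are exceptional for the following reason.

**Lemma 3.** *Let $S\ne X$ be a nonempty closed convex set that is not a slab. Then $X\setminus S$ is connected. If $\operatorname{int}S\ne\emptyset$, then $\operatorname{bd}S$ is connected too.*

*Proof.* The set $X\setminus S$ is a union of open half-spaces. Suppose that two of them lie in different components. Being disjoint, they have the form $\{\ell<c_1\}$ and $\{\ell>c_2\}$. A half-space not parallel to them meets both, so it cannot lie in $X\setminus S$. Hence $S$ is a slab, a contradiction.

For the second assertion, assume $0\in\operatorname{int}S$ and let $j$ be the gauge of $S$. Then $\operatorname{bd}S$ is the image of $X\setminus S$ under the continuous map $y\mapsto y/j(y)$. $\square$

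**Definition 4.** Let $f:X\to\mathbb R$ be continuous and quasiconvex. If no sublevel set of $f$ is a slab, put $X_+=X_-=X$. Otherwise, the sublevel sets that are slabs are nested, hence parallel. Their intersection $Z=\ell^{-1}([c_1,c_2])$ is again both a slab and a sublevel set, and we put
$$X_+=\{\ell\ge c_1\},\qquad X_-=\{\ell\le c_2\}.$$
We call $X_+$ and $X_-$ the *sides* of $f$.

For a real-valued function $f$ and a compact set $Q\subset X$, let
$$\omega_f(Q,r)=\sup\{|f(x)-f(y)|:\ x,y\in Q,\ \|x-y\|\le r\}.$$
We consider two assumptions on a pair $(f,g)$.

**(A)** For every compact $Q$, $\omega_f(Q,r)=o(\sqrt r)$ as $r\searrow0$.

**(B)** Both functions are real-valued and, for every compact $Q$, both $\omega_f(Q,r)$ and $\omega_g(Q,r)$ are $O(\sqrt r)$ as $r\searrow0$.

Either assumption makes $f$ continuous. Assumption (A) places no restriction on $g$. It holds whenever $f$ is locally Hölder of exponent greater than $1/2$.

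In Lemma 4 and Proposition 3, *$f$ and $g$ are real-valued and quasiconvex, $f$ is continuous, $g$ is lsc, and $N_f=N_g=:N$.* By (2),
$$x^*\in N(x),\ \langle x^*,y-x\rangle>0\ \Longrightarrow\ f(y)>f(x)\ \text{ and }\ g(y)>g(x).\tag{5}$$

**Lemma 4.** i) *Let $S$ be a sublevel set of $f$ or of $g$, and let $z\in S$. Then $N_S(z)\subset N(z)$. If moreover $z\in\operatorname{bd}S$, $a\in\operatorname{int}S$ and $z\in\,]a,y[$, then $f(y)>f(z)$ and $g(y)>g(z)$.*

ii) *If $f(x)<f(y)$, then some $u\in\,]x,y[$ satisfies $f(x)<f(u)<f(y)$ and $g(u)<g(y)$. Moreover, $\operatorname{int}S_g(y)\ne\emptyset$.*

*Proof.* i) The set $S$ contains $S_f(z)$ or $S_g(z)$, so the inclusion follows from (2). In the second situation, separation gives $z^*\in N_S(z)$ with $\langle z^*,z-a\rangle>0$. Then $\langle z^*,y-z\rangle>0$, and (5) applies.

ii) Fix $\lambda\in\,]f(x),f(y)[$, and choose $\rho>0$ with $f<\lambda$ on $B_\rho(x)$ and $f>\lambda$ on $B_\rho(y)$. For $x'\in B_\rho(x)$, the segment $]x',y[$ meets $\operatorname{bd}[f\le\lambda]$ at a point $u'$. We have $f(u')=\lambda$, and $g(u')<g(y)$ by i). The choice $x'=x$ gives $u$.

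Furthermore, $[u',y]\subset S_g(y)$ and $\|u'-y\|>\rho$. Hence $S_g(y)$ contains the ball $y+\theta(B_\rho(x)-y)$, where $\theta=\rho/(\|x-y\|+\rho)$. $\square$

Case (B) rests on a planar fact: two quadratically separated families of convex curves cannot always cross tangentially. The proof compares two paths around a small rectangle. The same commutator idea underlies the pure unrectifiability of the Heisenberg group [1].

**Lemma 5.** *Let $I,J$ be nonempty open intervals and let $\kappa>0$. Let $F_s$ $(s\in I)$ and $G_t$ $(t\in J)$ be continuous convex functions on $[0,1]$ such that*
$$F_s-F_{s'}\ge\kappa(s'-s)^2,\qquad G_t-G_{t'}\ge\kappa(t'-t)^2\qquad(s<s',\ t<t').\tag{6}$$
*Suppose that $F_s(0)<G_t(0)$ and $F_s(1)>G_t(1)$ for all $(s,t)\in I\times J$. Then, for some $(s,t)$, there is a point of $]0,1[$ at which $F_s$ and $G_t$ are equal and have no common subgradient.*

*Proof.* Suppose the contrary. Let $\xi(s,t)\in\,]0,1[$ be the first zero of $F_s-G_t$. Let $\eta(s,t)$ be the common value there, and $p(s,t)$ a common subgradient.

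By (6), $\xi$ is strictly increasing in $s$ and strictly decreasing in $t$. Since the subdifferentials of $G_t$ and $F_s$ are monotone, $p$ is nondecreasing in $s$ and nonincreasing in $t$. Proposition 2, applied in the variables $(s,-t)$, gives a point at which both $\xi$ and $p$ are differentiable.

Translate the parameters so that this point is $0=(0,0)$. Then translate the variable, and subtract one affine function from all the $F_s$ and $G_t$, so that
$$\xi(0)=\eta(0)=p(0)=0.$$
Condition (6) is preserved, and now $F_0\ge0$ and $G_0\ge0$. Let the linear forms $A$ and $B$ be the derivatives of $\xi$ and $p$ at $0$.

*Claim.* If $m,m'\in\mathbb R^2$ share their first or their second coordinate, then
$$\lim_{h\searrow0}\frac{\eta(hm')-\eta(hm)}{h^2}=\tfrac12(Bm+Bm')(Am'-Am).\tag{7}$$

Indeed, if two parameters $u,u'$ share a coordinate, the corresponding points lie on the graph of a single convex function. Therefore
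$$p(u)\big(\xi(u')-\xi(u)\big)\le\eta(u')-\eta(u)\le p(u')\big(\xi(u')-\xi(u)\big).$$
Fix $n$ and put $m_k=m+\frac kn(m'-m)$. Apply these inequalities to $u=hm_k$ and $u'=hm_{k+1}$, sum over $k$, and divide by $h^2$. The lower and upper limits of the quotient in (7) then lie between
$$\frac1n\sum_{k=0}^{n-1}(Bm_k)(Am'-Am)\quad\text{and}\quad\frac1n\sum_{k=1}^{n}(Bm_k)(Am'-Am).$$
Letting $n\to\infty$ proves the claim.

Choose $m=(s,t)\ne0$ with $Am=0$. Replacing $m$ by $-m$ if necessary, we may assume $\min\{s,t\}<0$. Put $u_1=(s,0)$ and $u_2=(0,t)$. Applying (7) from $0$ to $u_i$ and then from $u_i$ to $m$, we get
$$\lim_{h\searrow0}\frac{\eta(hm)}{h^2}=-\tfrac12(Bm)(Au_i),\qquad i=1,2.$$
Since $Au_1=-Au_2$, this limit is zero.

On the other hand, if $s<0$, then (6) and $F_0\ge0$ give
$$\eta(hm)=F_{hs}(\xi(hm))\ge\kappa h^2s^2.$$
If $t<0$, we get $\eta(hm)\ge\kappa h^2t^2$ in the same way. Either case is a contradiction. $\square$

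**Proposition 3.** *Assume* (A) *or* (B)*, and let $S=[g\le t_0]$ have nonempty interior. Then $f$ is constant on every connected subset of $\operatorname{bd}S$.*

*Proof.* We first introduce coordinates. Given $z,e\in X$ and $\rho>0$, call a closed convex set $D$ *adapted* if
$$B_\rho(z-e)\subset\operatorname{int}D,\qquad B_\rho(z+e)\cap D=\emptyset.$$
For $\|w\|\le\rho/2$, put $P(\xi,\eta)=z+\xi w-\eta e$. If $D$ is adapted and $|\xi|\le2$, the segment $P(\xi,[-1,1])$ meets $\operatorname{bd}D$ at exactly one point. This point is $P(\xi,\Gamma_D(\xi))$, where
$$\Gamma_D(\xi)=\min\{\eta\in[-1,1]:P(\xi,\eta)\in D\}.$$
The function $\Gamma_D$ is convex on $[-2,2]$, hence continuous on $[0,1]$. The set $D$ has nonzero normals at $P(\xi,\Gamma_D(\xi))$. Each such normal $x^*$ satisfies $\langle x^*,e\rangle>0$, because $P(\xi,1)\in\operatorname{int}D$. By (2),
$$\langle x^*,w\rangle/\langle x^*,e\rangle\ \text{ is a subgradient of }\Gamma_D\text{ at }\xi.\tag{8}$$

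*Case* (A). Let $z\in\operatorname{bd}S$ and choose $e$ with $z-e\in\operatorname{int}S$. Then $z+e\notin S$, so $S$ is adapted for small $\rho$. Let $z+w\in\operatorname{bd}S$ with $\|w\|\le\rho/2$. It suffices to show that $f(z+w)=f(z)$.

Write $G=\Gamma_S$ and $z_\xi=P(\xi,G(\xi))$, so that $z_0=z$ and $z_1=z+w$. For $\xi\in[0,1]$, choose $z_\xi^*\in N_S(z_\xi)\subset N(z_\xi)$ with $\langle z_\xi^*,e\rangle=1$. By (8), $p(\xi)=\langle z_\xi^*,w\rangle$ is a subgradient of $G$ at $\xi$. In particular, $p$ is nondecreasing.

For $\xi,\xi'\in[0,1]$, the point
$$y=P\big(\xi',\,G(\xi)+p(\xi)(\xi'-\xi)\big)$$
satisfies $\langle z_\xi^*,y-z_\xi\rangle=0$. Applying (5) to $y+\delta e$ and letting $\delta\searrow0$, we get $f(y)\ge f(z_\xi)$. Also
$$\|y-z_{\xi'}\|=\|e\|\big(G(\xi')-G(\xi)-p(\xi)(\xi'-\xi)\big)\le\|e\|\big(p(\xi')-p(\xi)\big)(\xi'-\xi).$$
All these points lie in one compact set $Q$. As $\xi$ and $\xi'$ can be exchanged,
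$$|f(z_{\xi'})-f(z_\xi)|\le\omega_f\Big(Q,\ \|e\|\big(p(\xi')-p(\xi)\big)(\xi'-\xi)\Big).$$

Let $\varepsilon>0$ and put $d_k=p(k/n)-p((k-1)/n)$. For large $n$, assumption (A) and the Cauchy–Schwarz inequality give
$$|f(z+w)-f(z)|\le\varepsilon\sum_{k=1}^n\sqrt{\|e\|\,d_k/n}\le\varepsilon\sqrt{\|e\|\,(p(1)-p(0))}.$$
Hence $f(z+w)=f(z)$.

*Case* (B). Now $g$ is continuous, so $g=t_0$ on $\operatorname{bd}S$. Every $z'\in\operatorname{bd}S$ satisfies $N(z')\ne\{0\}$, and therefore also belongs to $\operatorname{bd}S_f(z')$.

Let $z\in\operatorname{bd}S$ with $s_0:=f(z)>\inf f$. Lemma 4 ii) gives $e$ with $f(z-e)<s_0$ and $g(z-e)<t_0$. By Lemma 4 i), $f(z+e)>s_0$ and $g(z+e)>t_0$. By continuity, there are $\rho,\delta>0$ such that $[f\le s]$ and $[g\le t]$ are adapted whenever $|s-s_0|<\delta$ and $|t-t_0|<\delta$.

Let $z+w\in\operatorname{bd}S$ be so close to $z$ that $\|w\|\le\rho/2$ and $s_1:=f(z+w)$ satisfies $|s_1-s_0|<\delta$. Suppose that $s_1\ne s_0$. Put $F_s=\Gamma_{[f\le s]}$ and $G_t=\Gamma_{[g\le t]}$. These families are nonincreasing in $s$ and $t$, and
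$$f\big(P(\xi,F_s(\xi))\big)=s,\qquad g\big(P(\xi,G_t(\xi))\big)=t.$$
Let $L>0$ be a $1/2$-Hölder constant for $f$ and $g$ on $P([0,1]\times[-1,1])$. Then (6) holds with $\kappa=1/(L^2\|e\|)$. Moreover,
$$F_{s_0}(0)=F_{s_1}(1)=G_{t_0}(0)=G_{t_0}(1)=0.$$

We treat the case $s_0<s_1$; the other follows on replacing $\xi$ by $1-\xi$. Let $I$ be the open middle third of $]s_0,s_1[$, and put $\sigma=\kappa(s_1-s_0)^2/9$. For $s\in I$, (6) gives $F_s(0)\le-\sigma$ and $F_s(1)\ge\sigma$.

As $t\searrow t_0$, $G_t(\xi)$ increases to a limit $\eta\le G_{t_0}(\xi)$ with $g(P(\xi,\eta))=t_0$. Hence $\eta=G_{t_0}(\xi)$. So there is an interval $J=\,]t_0,t_1[$ on which $|G_t(0)|<\sigma$ and $|G_t(1)|<\sigma$. All the hypotheses of Lemma 5 are now satisfied.

However, if $F_s(\xi)=G_t(\xi)$, the point $x=P(\xi,F_s(\xi))$ satisfies $f(x)=s$ and $g(x)=t$. Thus $N(x)$ is the normal cone at $x$ to both $[f\le s]$ and $[g\le t]$. By (8), $F_s$ and $G_t$ have a common subgradient at $\xi$. This contradicts Lemma 5.

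We have shown that the restriction of $f$ to $\operatorname{bd}S$ is locally constant wherever $f>\inf f$. So for $s>\inf f$, the set $\{z\in\operatorname{bd}S:f(z)=s\}$ is open and closed in $\operatorname{bd}S$. The conclusion follows. $\square$

We can now identify the functions that share the normal operator of $f$.

**Theorem 2.** *Let $X$ be a Banach space with a $\partial$-smooth renorm. Let $f:X\to\mathbb R$ be quasiconvex, let $g:X\to\mathbb R\cup\{+\infty\}$ be lsc, and assume* (A) *or* (B)*. Denote by $X_\pm$ the sides of $f$. The following are equivalent.*

i) *$N_g=N_f$.*

ii) *There are strictly increasing functions $\varphi_\pm:f(X_\pm)\to\mathbb R$ such that $g=\varphi_+\circ f$ on $X_+$ and $g=\varphi_-\circ f$ on $X_-$.*

*In particular, if no sublevel set of $f$ is a slab, then $N_g=N_f$ if and only if $g=\varphi\circ f$ for a strictly increasing $\varphi:f(X)\to\mathbb R$.*

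*Proof.* i) $\Rightarrow$ ii). Since $0\in N_f(x)=N_g(x)$ for all $x$, the function $g$ is real-valued. By Theorem 1, $N_f$ is quasimonotone, and therefore $g$ is quasiconvex. Lemma 4 and Proposition 3 are thus available. Let $x$ and $y$ belong to the same side.

*Step 1. If $f(y)\le f(x)$ and $f(x)>\inf f$, then $g(y)\le g(x)$.*

Suppose that $y\notin S:=S_g(x)$. By Lemma 4 ii), $S$ has an interior point $a$. Let $W$ be the component of $X\setminus S$ containing $y$. If $S$ is a slab, then $\operatorname{bd}W$ is a hyperplane. Otherwise, by Lemma 3, $\operatorname{bd}W=\operatorname{bd}S$ and this set is connected. In both cases, Proposition 3 shows that $f$ has a constant value $\lambda$ on $\operatorname{bd}W$.

The segment $]a,y[$ meets $\operatorname{bd}W$, so Lemma 4 i) gives $f(y)>\lambda$. Thus both $x$ and $y$ belong to $\{f>\lambda\}$. This set misses $\operatorname{bd}W$, while $y\in W$ and $x\notin W$. Hence $x$ and $y$ lie in different components of it.

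By Lemma 3, $[f\le\lambda]$ is a slab, and $x$ and $y$ lie in opposite components of its complement. This slab contains the slab $Z$ of Definition 4. So $x$ and $y$ do not belong to the same side, a contradiction.

*Step 2. If $f(y)=\inf f$, then $g(y)\le g(x)$.*

Otherwise $y$ lies outside the closed set $S=S_g(x)$, and so does some point of $]x,y[$. Lemmas 1 and 2, used with a $\partial$-smooth renorm, give $z\in S$ and $z^*\in N_S(z)$ with $\langle z^*,y-z\rangle>0$. By Lemma 4 i) and (5), $f(y)>f(z)$, which is impossible.

*Step 3. If $f(x)<f(y)$, then $g(x)<g(y)$.*

Take $u\in\,]x,y[$ as in Lemma 4 ii). The sides are convex, so Step 1 applies to $x$ and $u$. It gives $g(x)\le g(u)<g(y)$.

By these three steps, $f(x)\le f(y)$ is equivalent to $g(x)\le g(y)$ on each side. This is ii).

ii) $\Rightarrow$ i). If $x\in X_+\cap X_-$, then $S_g(x)=S_f(x)$. It remains to consider the case where the slab $Z$ exists and, say, $\ell(x)>c_2$.

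The sets $S_g(x)\cap X_\pm$ are closed and convex, and they contain $Z$. Each is therefore the preimage under $\ell$ of an interval containing $[c_1,c_2]$. So their union $S_g(x)$ is convex. It agrees with $S_f(x)$ on $X_+$, which is a neighborhood of $x$. By (2), $N_g(x)=N_f(x)$. $\square$

**Remark 2.** a) For the Clarke normal cone, Theorem 2 holds in every Banach space. By (2), the same is true for any $\partial$ when $g$ is known to be quasiconvex.

b) Two transforms can be necessary. The pair $|x|$ and $\max\{x,-2x\}$ on $\mathbb R$, noted in [5], corresponds to $Z=\{0\}$. Under (A) or (B), Theorem 2 shows that this two-sided construction is the only way in which normally equivalent functions can have different sublevel sets.

## 5 Sharpness of the Hölder exponents

The failure of uniqueness for continuous functions goes back to [13]. The example below places it exactly at the threshold. It uses a classical device for producing several flows of one vector field (see [12, Section IV]): trajectories are delayed on a Cantor set where the field vanishes.

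**Proposition 4.** *Let $\dim X\ge2$ and $0<\beta<1/2$. There exist quasiconvex functions $f_\theta:X\to\mathbb R$, $\theta\ge0$, with a common normal operator, such that:*

i) *$f_0$ is locally $1/2$-Hölder, and every $f_\theta$ is locally $\beta$-Hölder;*

ii) *no $f_\theta$ has a local minimum or a sublevel set that is a slab;*

iii) *if $\theta\ne\theta'$, then $f_{\theta'}$ is not a function of $f_\theta$.*

*Proof.* We begin with $X=\mathbb R^2$. Put $r=2^{-1/\beta}<1/4$. Let $K\subset[0,1]$ be the symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $r^n$. It is Lebesgue null. Let $c$ be its Cantor function, extended by $0$ to the left and by $1$ to the right. Define
$$d(u)=d(u,K),\qquad T(u)=\int_0^u\frac{dv}{\sqrt{d(v)}},\qquad T_\theta=T+\theta c .$$

*Step 1. $T$ is locally $1/2$-Hölder and $c$ is locally $\beta$-Hölder.*

The integral of $d^{-1/2}$ over an interval of length $l$ disjoint from $K$ is at most $2\sqrt{2l}$. Summing over the gaps of $K$, we obtain
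$$T(1)\le2\sqrt2\sum_{n\ge0}(2\sqrt r)^n<\infty.$$
By self-similarity, the integral over an interval of generation $n$ equals $T(1)r^{n/2}$.

Let $E$ be an interval of length $l$, with $r^{n+1}<l\le r^n$. Distinct intervals of generation $n$ are more than $r^n$ apart, so $E$ meets at most one of them. The rest of $E$ consists of at most two intervals disjoint from $K$. Hence the increment of $T$ on $E$ is at most $(T(1)r^{-1/2}+4\sqrt2)\sqrt l$. The increment of $c$ is at most $2^{-n}\le2l^\beta$.

*Step 2. The inverse $U_\theta$ of $T_\theta$ satisfies $U_\theta'=\sqrt{d\circ U_\theta}$, and $U_\theta'$ is $\frac12$-Lipschitz.*

The function $T_\theta$ is an increasing homeomorphism of $\mathbb R$. Let $u=U_\theta(\tau)$. If $u\notin K$, then $c$ is constant near $u$, and the formula for $U_\theta'(\tau)$ is immediate. If $u\in K$, then $d(v)\le|v-u|$ for all $v$, so that
$$|T_\theta(v)-T_\theta(u)|\ge2\sqrt{|v-u|}.$$
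Thus $|U_\theta(\tau+h)-U_\theta(\tau)|\le h^2/4$, and $U_\theta'(\tau)=0=\sqrt{d(u)}$.

For $\varepsilon>0$, the Lipschitz function $\sqrt{d+\varepsilon}$ has derivative at most $\frac12d^{-1/2}$ in absolute value, almost everywhere. Integrating and letting $\varepsilon\searrow0$, we get
$$\big|\sqrt{d(u)}-\sqrt{d(v)}\big|\le\tfrac12|T(u)-T(v)|\le\tfrac12|T_\theta(u)-T_\theta(v)|.$$
This is the Lipschitz bound.

*Step 3. The functions.*

Define
$$f_\theta(\xi,\eta)=T_\theta(\xi^2-\eta)-\xi .$$
Assertion i) follows from Step 1. The set $[f_\theta\le s]$ is the epigraph of
$$\xi\mapsto\xi^2-U_\theta(s+\xi).$$
By Step 2, this function is differentiable and strongly convex. So $f_\theta$ is quasiconvex, and its sublevel sets contain no line. As $f_\theta$ is strictly decreasing in $\eta$, ii) follows.

At a point where $f_\theta(\xi,\eta)=s$, we have $U_\theta(s+\xi)=\xi^2-\eta$. Therefore
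$$N_{f_\theta}(\xi,\eta)=\mathbb R_+\Big(2\xi-\sqrt{d(\xi^2-\eta)},\ -1\Big),$$
which does not depend on $\theta$.

Finally, $f_\theta$ vanishes at $(0,0)$ and at $(T_\theta(1),T_\theta(1)^2-1)$. At these two points $f_{\theta'}$ takes the values $0$ and $\theta'-\theta$. This proves iii).

For general $X$, take a continuous linear surjection $\pi:X\to\mathbb R^2$ and use the functions $f_\theta\circ\pi$. Properties i)–iii) are preserved. By (2), $N_{f_\theta\circ\pi}(x)=\pi^*N_{f_\theta}(\pi x)$, which again does not depend on $\theta$. $\square$

These functions belong to the class $\mathcal C$ of [5]. Together with Theorem 2, they settle the question for all pairs of Hölder exponents.

**Corollary 1.** *Let $X$ be a Banach space of dimension at least two, and let $\alpha,\beta\in\,]0,1]$. The following are equivalent.*

i) *Whenever $f,g:X\to\mathbb R$ are quasiconvex, are locally Hölder of exponents $\alpha$ and $\beta$ respectively, have no slab among their sublevel sets, and satisfy $N_f=N_g$, the function $g$ is a strictly increasing transform of $f$.*

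ii) *Either $\max\{\alpha,\beta\}>1/2$, or $\alpha=\beta=1/2$.*

*Proof.* Under ii), either (B) holds, or (A) holds for one of the pairs $(f,g)$ and $(g,f)$. Theorem 2 and Remark 2 a) then give i).

If ii) fails, both exponents are at most $1/2$, and the smaller one is less than $1/2$. Apply Proposition 4 with the smaller exponent. The functions $f_0$ and $f_1$, taken in the appropriate order, violate i). $\square$

## References

1. Ambrosio, L. & Kirchheim, B., Rectifiable sets in metric and Banach spaces, *Math. Ann.* **318** (2000), 527–555.
2. Aussel, D., Corvellec, J.-N. & Lassonde, M., Mean value property and subdifferential criteria for lower semicontinuous functions, *Trans. Amer. Math. Soc.* **347** (1995), 4147–4161.
3. Aussel, D., Corvellec, J.-N. & Lassonde, M., Nonsmooth constrained optimization and multidirectional mean value inequalities, *SIAM J. Optim.* **9** (1999), 690–706.
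4. Aussel, D. & Daniilidis, A., Normal characterization of the main classes of quasiconvex functions, *Set-Valued Anal.* **8** (2000), 219–236.
5. Aussel, D. & Daniilidis, A., Normal cones to sublevel sets: an axiomatic approach. Applications in quasiconvexity and pseudoconvexity, in: *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems **502**, Springer, Berlin, 2001, 88–101.
6. Borde, J. & Crouzeix, J.-P., Continuity properties of the normal cone to the level sets of a quasiconvex function, *J. Optim. Theory Appl.* **66** (1990), 415–429.
7. Borwein, J. M. & Preiss, D., A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.
8. Borwein, J. M. & Zhu, Q. J., *Techniques of Variational Analysis*, Springer, New York, 2005.
9. Bui, H. T., Khanh, P. D. & Tran, T. T. T., Characterizations of nonsmooth robustly quasiconvex functions, arXiv:1804.06983 (2018).
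10. Chabrillac, Y. & Crouzeix, J.-P., Continuity and differentiability properties of monotone real functions of several real variables, *Math. Programming Stud.* **30** (1987), 1–16.
11. De Pascale, L. & Pegon, P., The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026).
12. DiPerna, R. J. & Lions, P.-L., Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.* **98** (1989), 511–547.
13. Mas-Colell, A., The recoverability of consumers' preferences from market demand behavior, *Econometrica* **45** (1977), 1409–1430.
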